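\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=25truemm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{indentfirst}
\usepackage{natbib}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sep}{sep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\title{Sharp Separation Thresholds for Cluster Preservation\\ in Median Consensus Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study determines when median consensus embedding (MCE) preserves clusters that are separated in every input embedding.
Separation is measured by the ratio of the gap around a cluster to its diameter.
For $k$ clusters of equal size, we prove that an input ratio of order $k^{3/2}$ is sufficient, whatever the numbers of points, embeddings, and dimensions.
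Furthermore, in every dimension $p\geq2$, we construct four embeddings with a ratio of this order whose consensus splits a cluster and places another cluster between its halves.
On the line, the threshold is of order $k$.
For one cluster holding a fraction $1/k$ of the data, with no condition on the other points, it is of order $k^2$ when $p\geq2$.
The results cover both the exact median and its two-step implementation with globally optimal multidimensional scaling.
The same thresholds hold for least squares scaling of an arbitrary metric.
\end{abstract}

\section{Introduction}

Low-dimensional embeddings are often inspected to find clusters.
Methods such as $t$-distributed stochastic neighbor embedding ($t$-SNE) may display the same clusters in repeated runs while arranging them differently each time.
The clusters are then the reproducible part of the output, and their arrangement is not.

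Median consensus embedding (MCE), proposed by \citet{tomo}, replaces such runs by their geometric median, with two embeddings compared through their distance matrices.
The existing theory concerns convergence to a population target as the number of runs grows.
However, it does not describe what this target displays.
In particular, it leaves a basic question unasked: if every run separates the same clusters, does the consensus separate them?

The answer is yes for an average of the distance matrices.
However, this average is generally not realizable in the embedding dimension, and a small cluster has little weight when an embedding is fitted to it.
For a cluster holding a fraction $1/k$ of the points, we find that the fit can enlarge the diameter by a factor of order $k$ and reduce the gap by a factor of order $k$.
This suggests that the input ratio of gap to diameter must be of order $k^2$.
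Our main finding is that the two losses cannot occur together in full between clusters of comparable size, and that the correct order is $k^{3/2}$.

Our contributions are the following.
\begin{enumerate}
\item We prove that if every cluster holds at least a fraction $\alpha$ of the points, then the consensus retains the separation ratio of the inputs up to a factor $\alpha^{3/2}/40$ and an additive loss of $2$. No assumption is made on the shapes or the arrangement of the clusters.
\item We prove that the exponent $3/2$ is optimal in every dimension $p\geq2$, already for four inputs and clusters of equal size.
\item We show that the optimal exponent is $1$ on the line, and that it is $2$ for $p\geq2$ when the points outside the cluster are unrestricted.
\item We establish the same results for least squares multidimensional scaling (MDS) of any finite metric. To our knowledge, these are the first cluster preservation thresholds for MCE or for this form of MDS.
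\end{enumerate}

Section~\ref{sec:prelim} gives the setting and reviews related works.
Section~\ref{sec:main} states the results for MCE, and Section~\ref{sec:mds} derives the guarantees from results on MDS.
Section~\ref{sec:example} describes the extremal examples, and Section~\ref{sec:discussion} discusses the scope of the results.
The proofs are in the appendices.

\section{Preliminaries and Related Works}
\label{sec:prelim}

We first define the two versions of MCE that we analyze.
We then review what is known about clusters in single embeddings and in consensus embeddings.

\subsection{Problem Setup}

A configuration is a matrix $z\in\mathbb{R}^{n\times p}$ with rows $z_1,\ldots,z_n$.
Its distance matrix is $X(z)_{ij}:=|z_i-z_j|$, where $|\cdot|$ is the Euclidean norm.
Let $\mathcal{Y}$ be the set of configurations with $\sum_iz_i=0$ and $\sum_i|z_i|^2=n$, so that $\|X(y)\|_F^2=2n^2$ on $\mathcal{Y}$.
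The inputs are $y^1,\ldots,y^m\in\mathcal{Y}$.

A pseudometric is a symmetric nonnegative matrix $\delta$ with zero diagonal that satisfies the triangle inequality.
A \emph{stress minimizer} for $\delta$ is a global minimizer over $\mathbb{R}^{n\times p}$ of the raw stress $\|\delta-X(z)\|_F^2$ \citep{kruskal}.

\citet{tomo} define the consensus through the objective function
\begin{align*}
F(x):=\sum_{b=1}^m\|X(y^b)-x\|_F.
\end{align*}
An \emph{exact MCE} is a minimizer $\hat y$ of $F(X(y))$ over $\mathcal{Y}$; in this case, we set $\hat x:=X(\hat y)$.
Their implementation instead applies the Weiszfeld algorithm to $F$ over all matrices and passes the result to the SMACOF algorithm for raw stress.
Accordingly, a \emph{two-step MCE} is a stress minimizer for a minimizer $\hat x$ of $F$ over $\mathbb{R}^{n\times n}$, centered and rescaled to lie in $\mathcal{Y}$.
Because the set $X(\mathcal{Y})$ is not convex, we do not identify the two versions.
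The term MCE refers to either of them, and uniqueness is not assumed.

\subsection{Cluster Guarantees for Dimensionality Reduction Methods}

For $t$-SNE with early exaggeration, \citet{linderman} proved that clusters contract.
\citet{arora} proved that well-separated, approximately spherical clusters also remain apart.
They call an embedding a full visualization if $|y_i-y_{i'}|\leq|y_i-y_j|/2$ whenever $i'$ belongs to the cluster of $i$ and $j$ does not.
Our notion of separation is modeled on this definition.

For classical MDS, \citet{little} proved exact cluster recovery in mixture models with a bounded number of clusters, under a condition on the discarded eigenvalues.
Some such condition is necessary.
If the clusters sit at the vertices of a box in $\mathbb{R}^{p+1}$ with unequal sides, classical MDS merges them in pairs, although their diameters are zero.

For raw stress, \citet{deleeuw84} proved that two points with positive dissimilarity do not coincide at a local minimum.
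\citet{murray} proved, for a class of related costs, that optimal embeddings are deterministic functions of the data, using optimality with respect to the position of a single point.
They also showed that these functions can be discontinuous, and gave a numerical example in which points are divided between two competing positions.
Proposition~\ref{prop:size} below is a quantitative counterpart of the results that distinct points stay distinct and identical points stay together.
Other guarantees concern the overall diameter of an optimal Kamada--Kawai layout \citep{demaine} or the value of the stress \citep{anderson}, and do not control the separation of individual clusters.

\subsection{Consensus Embedding Approaches}

\citet{tiwari} and \citet{viswanath} aggregate the pairwise distances of several embeddings and then project the result.
More recent methods use multi-view scaling \citep{an} or pointwise averages after Procrustes alignment \citep{nylund}.
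\citet{sun} point out that clusters may move independently between embeddings, argue that existing consensus methods are poorly suited to this situation, and aggregate neighborhood graphs instead.
The present study quantifies the effect of such movement on MCE.

\section{Cluster Preservation}
\label{sec:main}

In this section, we define the separation ratio and determine how much of it the consensus retains.

\subsection{Definition of the Separation Ratio}

For a pseudometric $\delta$ and a nonempty proper subset $S$ of $\{1,\ldots,n\}$, we define
\begin{align*}
\diam_S(\delta):=\max_{i,j\in S}\delta_{ij},\qquad
\gap_S(\delta):=\min_{i\in S,\,j\notin S}\delta_{ij},\qquad
\sep_S(\delta):=\frac{\gap_S(\delta)}{\diam_S(\delta)},
\end{align*}
where $0/0:=0$ and $t/0:=\infty$ for $t>0$.
Given a partition into at least two clusters, the \emph{separation ratio} $\sep(\delta)$ is the minimum of $\sep_S(\delta)$ over the clusters.
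For a configuration $z$, these symbols refer to $X(z)$.

The ratio is invariant under similarities, and it allows different clusters to have different scales.
If $\sep(z)>1$, every cluster appears in the single linkage dendrogram of $z$.
If $\sep(z)\geq2$, then $z$ is a full visualization.

\subsection{Theoretical Analysis}

Our main result is the following guarantee.

\begin{theorem}[Preservation of clusters]
\label{thm:main}
Suppose that every cluster has at least $\alpha n$ points.
Then every MCE $\hat y$ satisfies
\begin{align*}
\sep(\hat y)\geq\frac{\alpha^{3/2}}{40}\min_b\sep(y^b)-2.
\end{align*}
If $p=1$, it also satisfies $\sep(\hat y)\geq(\alpha/12)\min_b\sep(y^b)-1$.
\end{theorem}

Thus, for $k$ equal clusters, an input ratio of $160k^{3/2}$ ensures a full visualization, and $36k$ suffices on the line.
Neither order can be improved.

\begin{theorem}[Optimality of the exponents]
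\label{thm:sharp}
For every $p\geq1$, there exists $C_p>0$ with the following property.
For each version of MCE and each even $k\geq C_p$, there exist four embeddings of $k$ clusters of two points each such that
\begin{align*}
\min_b\sep(y^b)\geq
\begin{cases}
k/C_p,&p=1,\\
k^{3/2}/C_p,&p\geq2,
\end{cases}
\end{align*}
and two clusters $S=\{i,i'\}$ and $T$ such that every MCE satisfies
\begin{align}
\label{eq:mid}
\Big|\hat y_j-\frac{\hat y_i+\hat y_{i'}}2\Big|<\frac{|\hat y_i-\hat y_{i'}|}{10}\qquad\text{for all }j\in T.
\end{align}
In particular, $\sep(\hat y)<3/5$.
\end{theorem}

In these examples, each point of $S$ is closer to the foreign cluster $T$ than to its own partner.

\begin{remark}
\label{rem:sample}
More runs do not remove the failure.
If $m$ inputs are drawn independently and uniformly from the four embeddings, then every MCE satisfies \eqref{eq:mid} with probability tending to one as $m\to\infty$.
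\end{remark}

The exponent $3/2$ depends on the neighboring clusters also being large.
If the data may contain isolated points or very small groups, the threshold changes.

\begin{theorem}[Preservation of a single cluster]
\label{thm:single}
\begin{itemize}
\item[(i)] If $S$ is a proper subset with at least $\alpha n$ points, then every MCE satisfies $\sep_S(\hat y)\geq(\alpha^2/32)\min_b\sep_S(y^b)-1$.
\item[(ii)] For every $p\geq2$, there exists $C_p>0$ such that, for each version of MCE and each even $k\geq C_p$, there are four embeddings and a set $S$ of $n/k$ points with $\min_b\sep_S(y^b)\geq k^2/C_p$ and $\sep_S(\hat y)<3/5$ for every MCE.
\end{itemize}
\end{theorem}

\section{Reduction to Multidimensional Scaling}
\label{sec:mds}

We first express both versions of MCE as stress minimizers.
We then state the properties of stress minimizers from which the guarantees follow.

\subsection{Reformulation of the Consensus Problem}

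The following proposition uses the reweighting idea of \citet{weiszfeld}.

\begin{proposition}[Representation by a weighted average]
\label{prop:reduce}
For every MCE $\hat y$, there exist weights $w_b\geq0$ with sum one such that a positive multiple of $\hat y$ is a stress minimizer for $\delta=\sum_bw_bX(y^b)$.
If $\hat x$ differs from every $X(y^b)$, we may take $w_b\propto1/\|X(y^b)-\hat x\|_F$.
\end{proposition}

This matrix $\delta$ is a pseudometric.
Since $\gap_S$ is concave and $\diam_S$ is convex, we have
\begin{align}
\label{eq:average}
\sep_S(\delta)\geq\min_b\sep_S(y^b).
\end{align}

\subsection{Clusters in Stress Minimizers}

In the next two results, $\delta$ is any pseudometric and $z$ is any stress minimizer for $\delta$.
The minimum stress need not be small.

\begin{proposition}[Diameter and gap]
\label{prop:size}
If $S$ is a proper subset with at least $\alpha n$ points, then
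\begin{align*}
\diam_S(z)\leq\frac{16}{\alpha}\diam_S(\delta),\qquad
\gap_S(z)+\diam_S(z)\geq\frac{\alpha}{2}\gap_S(\delta).
\end{align*}
\end{proposition}

\begin{theorem}[Preservation of clusters by MDS]
\label{thm:mds}
If every cluster has at least $\alpha n$ points, then $\sep(z)\geq\alpha^{3/2}\sep(\delta)/40-2$.
If $p=1$, then also $\sep(z)\geq\alpha\sep(\delta)/12-1$.
\end{theorem}

By Proposition~\ref{prop:reduce} and \eqref{eq:average}, Theorem~\ref{thm:mds} implies Theorem~\ref{thm:main}.
Likewise, dividing the second bound of Proposition~\ref{prop:size} by $\diam_S(z)$ and applying the first gives Theorem~\ref{thm:single}(i).
If this diameter is zero and $\gap_S(\delta)>0$, the second bound gives $\sep_S(z)=\infty$.
Conversely, the two-step examples show that all three exponents are optimal for MDS.

The proof of Theorem~\ref{thm:mds} has two parts.
First, we collapse a cluster onto each end of its diameter and let the other points readjust.
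This bounds the mean square of the angles under which the other points see that diameter.
Second, a nearby cluster may lie on the line through the diameter, where the angle is zero.
We exclude this case by moving a single point along that line, beyond the nearby cluster.

\section{Illustration on Constructed Embeddings}
\label{sec:example}

One family of four embeddings yields all the examples.

\subsection{Construction}

Let $k$ be even, $\alpha:=1/k$, $\beta\in\{\alpha,\alpha^2\}$, $n:=2/\beta$, and $q:=\max(p,2)$.
The points are grouped into \emph{sites}, whose members coincide in every input.
The mass $\pi_j$ of site $j$ is its fraction of the points.
There are three light sites: $S_+$ and $S_-$, each of mass $\alpha/2$, which form the cluster $S$, and $T$, of mass $\beta$.
The other sites, called anchors, have labels $\pm1,\ldots,\pm q$ and masses $\pi_l=\pi_{-l}=\pi_l^0+O(\alpha)$, where
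\begin{align*}
\pi^0_{\pm1}:=\frac\kappa2,\qquad \pi^0_{\pm l}:=\frac{1-\kappa}{2(q-1)}\quad(l\geq2),
\end{align*}
and $\kappa>0$ is a small constant.
When $\beta=\alpha$, we give each anchor an even number of points, which is possible because $4$ divides $2k-4$.

For $p\geq2$, let $e_1,\ldots,e_p$ be the standard basis and set $c^0_{\pm l}:=\pm e_l$.
For $p=1$, set $e_1=e_2:=1$, $c^0_{\pm1}:=\pm2$, and $c^0_{\pm2}:=\pm1$.
Let $\sigma>0$ be a small constant, $h\in[0,2]$, and $\tau\in[0,1/4]$.
Before centering and rescaling, the input indexed by $b=(s,s')\in\{-1,1\}^2$ places
\begin{align}
\label{eq:runs}
\text{anchor }\pm2\text{ at }\{s\sigma\pm(1+s'\sigma)\}e_2,\qquad
S_\pm\text{ at }she_2\pm\tau e_1,\qquad T\text{ at }0,
\end{align}
and every other anchor $j$ at $c_j^0$.

\subsection{Results}

The following description is informal; the proof is in Appendix~\ref{app:sharp}.
The motion of the anchors fixes the weights of the median up to $O(\alpha)$.
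The cluster $S$ lies above $T$ in two inputs and below it in the other two, and the consensus places both clusters near the origin.
For $p\geq2$, the height $h$ controls the stiffness $\lambda$ with which the anchors resist moving $S$ in the direction $e_1$.
When $\beta=\alpha$, repulsion by $T$ creates two optimal positions at distance about $\alpha/\lambda$ on either side of $T$.
Separating the halves of $S$ by a distance $D$ gains an amount of order $\tau D$ per point and costs at most an amount of order $\alpha D^2+\alpha^2$.
The required $\tau$ is smallest when $D$ is of order $\sqrt\alpha$, and it is then of order $\alpha^{3/2}$.
Table~\ref{tab:parameters} lists the parameter choices.

\begin{table}[htbp]
\centering
\caption{Parameters of the examples. Here, $M$ is a large constant.}
\label{tab:parameters}
\begin{tabular}{lcccc}
\toprule
Statement&$\beta$&$\tau$&Choice of $h$&Order of $\diam_S(\hat y)$\\
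\midrule
Theorem~\ref{thm:sharp}, $p=1$&$\alpha$&$M\alpha$&$h=1/2$&$\alpha$\\
Theorem~\ref{thm:sharp}, $p\geq2$&$\alpha$&$M\alpha^{3/2}$&$\lambda=\sqrt\alpha$&$\sqrt\alpha$\\
Theorem~\ref{thm:single}(ii)&$\alpha^2$&$M^2\alpha^2$&$\lambda=M\alpha$&$\alpha$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}
\label{sec:discussion}

In this study, we determined how strongly the inputs must separate a set of clusters for MCE to preserve them.
The guarantees are deterministic and do not depend on the number of runs.
They therefore also apply to inputs from multiple imputation or from different hyperparameters, and to any method that minimizes raw stress for a weighted average of distance matrices.

The results have two limitations.
First, they concern global minimizers, whereas SMACOF may stop at a local minimum.
The proofs compare a solution with configurations in which a point or a cluster has moved a finite distance, so local optimality is not enough for our argument.
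Second, the thresholds describe the worst case and are sharp only up to constants, which depend on $p$ in the examples.
The examples are tuned, and we do not claim that $t$-SNE produces them.
The separation required under a realistic distribution of runs remains to be determined.

In conclusion, agreement among all runs on a cluster does not by itself ensure that the cluster appears in the consensus.
Since separation ratios can be read from the distance matrices that MCE already computes, comparing $\sep_S(\hat y)$ with $\min_b\sep_S(y^b)$ is an inexpensive check, particularly for rare groups.

\appendix

\section{Proof of Proposition~\ref{prop:reduce}}

\begin{proof}
If $\hat x=X(y^b)$ for some $b$, we put all the weight on $b$.
Otherwise, let $r_b:=\|X(y^b)-\hat x\|_F$ and $w_b\propto1/r_b$.
For the two-step version, $\nabla F(\hat x)=0$ gives $\hat x=\delta$.
For the exact version, every $y\in\mathcal{Y}$ satisfies
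\begin{align*}
\sum_b\frac{\|X(y^b)-X(y)\|_F^2}{r_b}\geq\sum_b\big\{2\|X(y^b)-X(y)\|_F-r_b\big\}\geq\sum_br_b,
\end{align*}
with equality at $\hat y$.
Since $\|X(y)\|_F$ is constant on $\mathcal{Y}$, it follows that $\hat y$ maximizes $\langle\delta,X(y)\rangle$, and the maximum is positive.
Every configuration is a translate of $ty$ with $t\geq0$ and $y\in\mathcal{Y}$, and its stress is $\|\delta\|_F^2-2t\langle\delta,X(y)\rangle+2n^2t^2$.
This is minimized at $y=\hat y$ and $t=\langle\delta,X(\hat y)\rangle/(2n^2)$.
\end{proof}

\section{Proofs of Proposition~\ref{prop:size} and Theorem~\ref{thm:mds}}

Let $\nu_{ij}(z):=(z_i-z_j)/|z_i-z_j|$, with $\nu_{ij}(z):=0$ if $z_i=z_j$.
We define
\begin{gather*}
\Phi(z):=\|z\|_F^2-\frac1n\sum_{i,j}\delta_{ij}|z_i-z_j|,\qquad
\Gamma(z)_i:=\frac1n\sum_j\delta_{ij}\nu_{ij}(z),\\
Q(x,v):=|x+v|+|x-v|-2|x|.
\end{gather*}
The triangle inequality gives $2(|v|-|x|)_+\leq Q(x,v)\leq2|v|$.
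The stress of a centered configuration is $\|\delta\|_F^2+2n\Phi$, and centering does not increase $\Phi$.
From now on, $z$ is a centered stress minimizer, and hence a global minimizer of $\Phi$.

We begin with two optimality conditions.
The first is the majorization inequality underlying SMACOF \citep{deleeuw88}.

\begin{lemma}
\label{lem:optimal}
For every configuration $z'$, index $i$, and vector $v$,
\begin{gather}
\|z'-\Gamma(z')\|_F^2\leq\Phi(z')-\Phi(z),\label{eq:major}\\
\frac1n\sum_j\delta_{ij}Q(z_i-z_j,v)\leq|v|^2.\label{eq:second}
\end{gather}
In particular, $z=\Gamma(z)$, and $z_i\neq z_j$ whenever $\delta_{ij}>0$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $\Phi(z'')\leq\|z''\|_F^2-2\langle z'',\Gamma(z')\rangle$ for all $z''$, with equality at $z''=z'$.
Taking $z''=\Gamma(z')$ gives
\begin{align*}
\Phi(z)\leq-\|\Gamma(z')\|_F^2=\Phi(z')-\|z'-\Gamma(z')\|_F^2.
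\end{align*}
Replacing $z_i$ by $z_i+v$ or by $z_i-v$ does not decrease $\Phi$, and adding these two inequalities gives \eqref{eq:second}.
The last claims follow by taking $z'=z$ and by letting $v\to0$, respectively.
\end{proof}

We now fix $S$ with $|S|\geq\alpha n$ and write $\varepsilon:=\diam_S(\delta)$, $\ell:=\gap_S(\delta)$, and $D:=\diam_S(z)$.
Choose $a,a'\in S$ such that $v:=z_{a'}-z_a$ has length $D$.
For $j\notin S$, we define
\begin{align*}
\bar\delta_j:=\frac1{|S|}\sum_{i\in S}\delta_{ij},\qquad
\Delta_j:=\nu_{a'j}(z)-\nu_{aj}(z),\qquad
B^2:=\frac1n\sum_{j\notin S}\bar\delta_j^{\,2}|\Delta_j|^2.
\end{align*}
Then $\bar\delta_j\geq\ell$, and $|\delta_{ij}-\bar\delta_j|\leq\varepsilon$ for $i\in S$.

\begin{lemma}
\label{lem:angle}
We have
\begin{align}
\label{eq:angle}
B^2\leq\frac{12\varepsilon D}{\alpha},\qquad
\Big|v-\frac1n\sum_{j\notin S}\bar\delta_j\Delta_j\Big|\leq2\varepsilon.
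\end{align}
\end{lemma}

\begin{proof}
We may assume that $|S|=\alpha n$.
For $i\in S$, let $W_i(u):=|u|^2-(2/n)\sum_{j\notin S}\delta_{ij}|u-z_j|$.
Moving the point $a$ alone to $z_i$ does not decrease $\Phi$, so $W_a(z_a)-W_a(z_i)\leq2\alpha\varepsilon D$.
Moreover, $W_i-W_a$ has Lipschitz constant at most $2(1-\alpha)\varepsilon$.
Therefore, $W_i(z_a)-W_i(z_i)\leq2\varepsilon D$.

Let $z^a$ be obtained from $z$ by moving all points of $S$ to $z_a$.
By \eqref{eq:major},
\begin{align*}
\|z^a-\Gamma(z^a)\|_F^2
\leq\sum_{i\in S}\{W_i(z_a)-W_i(z_i)\}+\frac1n\sum_{i,i'\in S}\delta_{ii'}|z_i-z_{i'}|
\leq3\alpha n\varepsilon D.
\end{align*}
The same bound holds for $a'$.
For $j\notin S$, the $j$th rows of $z^{a'}-\Gamma(z^{a'})$ and $z^a-\Gamma(z^a)$ differ by exactly $\alpha\bar\delta_j\Delta_j$.
The triangle inequality thus gives $\alpha^2nB^2\leq12\alpha n\varepsilon D$.

Finally, $z=\Gamma(z)$ implies $|z_i-n^{-1}\sum_{j\notin S}\bar\delta_j\nu_{ij}(z)|\leq\varepsilon$ for $i\in S$.
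Applying this to $a'$ and $a$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
By \eqref{eq:angle} and the Cauchy--Schwarz inequality, $D\leq\sqrt{12\varepsilon D/\alpha}+2\varepsilon$.
If $D>16\varepsilon/\alpha$, the right-hand side is less than $(\sqrt3/2+1/8)D<D$, which is impossible.

Next, let $j\notin S$ attain $\gap_S(z)$.
Every point of $S$ is within $\gap_S(z)+D$ of $z_j$.
Applying \eqref{eq:second} at $j$ with a vector of length $\alpha\ell$ gives $2\alpha\ell\{\alpha\ell-\gap_S(z)-D\}\leq\alpha^2\ell^2$.
This proves the second bound if $\ell>0$, and the bound is trivial otherwise.
\end{proof}

The next lemma handles nearby clusters in every direction, including those on the line through $z_a$ and $z_{a'}$.

\begin{lemma}
\label{lem:geometry}
Let $x$ and $x+v$ be nonzero, $D:=|v|$, and $\Delta:=(x+v)/|x+v|-x/|x|$.
For every $K>0$,
\begin{align*}
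Q(x,Kv)\geq K^2\langle v,\Delta\rangle-K^2\Big(K+\frac52\Big)D|\Delta|^2+2(KD-|x|)_+.
\end{align*}
\end{lemma}

\begin{proof}
Let $r:=|x|$, $r':=|x+v|$, and $\chi:=|\Delta|^2/2$, so that $1-\chi$ is the cosine of the angle between $x$ and $x+v$.
Expanding the inner product gives $\langle v,\Delta\rangle=(r+r')\chi$.
Hence, the first two terms on the right-hand side sum to
\begin{align}
\label{eq:twoterms}
K^2\chi\{r+r'-(2K+5)D\}.
\end{align}
If $r\leq KD$, this is nonpositive, and the claim follows from $Q(x,Kv)\geq2(KD-r)$.

Suppose that $r>KD$.
The component of $v$ orthogonal to $x$ has squared length $r'^2\chi(2-\chi)$.
For $u=x\pm Kv$, we therefore have
\begin{align*}
|u|-\langle u,x/r\rangle=\frac{K^2r'^2\chi(2-\chi)}{|u|+\langle u,x/r\rangle}\geq\frac{K^2r'^2\chi(2-\chi)}{2(r+KD)}.
\end{align*}
We add these two inequalities and use $r'^2/(r+KD)\geq2r'-r-KD\geq r'-(K+1)D$ to obtain
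\begin{align*}
Q(x,Kv)\geq K^2\chi\{2r'-\chi r'-2(K+1)D\}.
\end{align*}
Since $2r'\geq r+r'-D$ and $\chi r'\leq\langle v,\Delta\rangle\leq2D$, this is at least \eqref{eq:twoterms}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mds}]
We may assume that $\sep(\delta)>0$ and $\gamma:=\sep(z)<\infty$.
By Lemma~\ref{lem:optimal}, points of different clusters do not coincide in $z$.
Let $S$ attain $\gamma$.
Then $D>0$, and $\varepsilon>0$ by Proposition~\ref{prop:size}.
Let $T$ be a cluster at distance $\gap_S(z)=\gamma D$ from $S$.
Since $\sep_T(z)\geq\gamma$, we have $\diam_T(z)\leq D$.
With $K:=2(\gamma+2)\geq4$, it follows that $|z_a-z_j|\leq KD/2$ for all $j\in T$.

By \eqref{eq:second} and $|\bar\delta_j-\delta_{aj}|\leq\varepsilon$,
\begin{align*}
\frac1n\sum_{j\notin S}\bar\delta_jQ(z_a-z_j,Kv)\leq K^2D^2+2K\varepsilon D.
\end{align*}
By Lemma~\ref{lem:geometry}, the second bound in \eqref{eq:angle}, and $|T|\geq\alpha n$, the same sum is at least
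\begin{align*}
K^2(D^2-2\varepsilon D)-K^2\Big(K+\frac52\Big)\frac{DB^2}{\ell}+\alpha\ell KD.
\end{align*}
The terms $K^2D^2$ cancel.
Lemma~\ref{lem:angle} and Proposition~\ref{prop:size} give $B^2\leq192\varepsilon^2/\alpha^2$, so
\begin{align*}
\alpha\ell\leq2(K+1)\varepsilon+K\Big(K+\frac52\Big)\frac{B^2}{\ell}
\leq\frac52K\varepsilon+\frac{312K^2\varepsilon^2}{\alpha^2\ell}.
\end{align*}
Thus, $\theta:=\alpha^{3/2}\ell/(K\varepsilon)$ satisfies $\theta^2\leq5\theta/2+312$, and hence $\theta\leq20$.
We conclude that $\gamma+2=K/2\geq\alpha^{3/2}\sep(\delta)/40$.

Now let $p=1$.
We may assume that $\alpha\sep(\delta)\geq12$.
Since $|\Delta_j|\in\{0,2\}$, \eqref{eq:angle} gives
\begin{align*}
D-2\varepsilon\leq\frac1n\sum_{j\notin S}\bar\delta_j|\Delta_j|\leq\frac{B^2}{2\ell}\leq\frac{6\varepsilon D}{\alpha\ell}\leq\frac D2.
\end{align*}
Therefore, $D\leq4\varepsilon$, and Proposition~\ref{prop:size} gives $\gamma+1\geq\alpha\ell/(2D)\geq\alpha\sep(\delta)/8$.
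\end{proof}

\section{Proofs of Theorems~\ref{thm:sharp} and~\ref{thm:single}(ii)}
\label{app:sharp}

We use the construction of Section~\ref{sec:example} and fix one version of MCE.
In this appendix, $y^b$ denotes the configuration \eqref{eq:runs} before normalization, and $c^b$ denotes its anchors.
We choose $\kappa$ small, then $\sigma$ small, then $M$ large, and finally $k$ large.
Constants denoted by $C$ or implicit in $O(\cdot)$ may depend on $p$, $\kappa$, and $\sigma$, but not on $M$, $h$, $\tau$, or $k$.
Those in $O(\sigma)$ and $O(\sigma^2)$ do not depend on $\sigma$.

By Propositions~\ref{prop:reduce} and~\ref{prop:size}, the points of each site coincide in every MCE.
We may therefore work with sites and their masses.
We repeatedly use the following fact, which follows by comparing a minimizer with $x^*$.
\begin{itemize}
\item[(P)] Suppose that $x^*\in U$, that $f(x)\geq f(x^*)+\|x-x^*\|^2/C$ on $U$, and that $g$ has Lipschitz constant $L$ on $U$. Then every minimizer of $f+g$ on $U$ is within $CL$ of $x^*$.
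\end{itemize}

To remove rigid motions, we use the linear space of anchor configurations
\begin{align*}
\mathcal{L}:=\Big\{c:\ \sum_jc_j=0,\ \sum_jc_j(c_j^0)^\top\text{ is symmetric}\Big\}.
\end{align*}
If $X(c)$ is close to $X(c^0)$, the Procrustes alignment of $c$ to $c^0$ lies in $\mathcal{L}$ and is close to $c^0$.
The points of $c^0$ are distinct and affinely span $\mathbb{R}^p$.
Hence, the differential of $X$ at $c^0$ vanishes only on infinitesimal rigid motions, and these meet $\mathcal{L}$ only at zero.
Thus, near $X(c^0)$, the anchor distance matrices form a smooth manifold parametrized by $\mathcal{L}$.

\subsection{Weights of the Median}

\begin{lemma}
\label{lem:weights}
For sufficiently small $\sigma$, there exist weights $w^0_{(s,s')}$ with sum one, independent of $s$, $h$, $\tau$, and $k$, with the following property.
For large $k$, every MCE is a positive multiple of a stress minimizer for $\delta=\sum_bw_bX(y^b)$, where the weights $w_b$ have sum one and satisfy $w_b=w_b^0+O(\alpha)$.
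\end{lemma}

\begin{proof}
For matrices indexed by anchors, let $\|x\|_0^2:=\sum_{i,j}\pi_i^0\pi_j^0x_{ij}^2$.
Write $N(c):=X(c)/\|X(c)\|_0$ and $F_0(x):=\sum_b\|x-N(c^b)\|_0$.
Let $\mathcal{M}$ be the image of $N$ for the exact version, and the space of all such matrices for the two-step version.
In both cases, $\mathcal{M}$ is a smooth manifold near $x^0:=N(c^0)$, and
\begin{align*}
N(c^b)=x^0+\sigma(s\xi+s'\xi')+O(\sigma^2)
\end{align*}
for tangent vectors $\xi$ and $\xi'$.
These vectors are linearly independent.
Indeed, neither motion changes the distance between anchors $1$ and $-1$, only the second changes the distance between $2$ and $-2$, and the first changes the distance between $1$ and $2$ to first order.

Since $F_0(x^0)=O(\sigma)$, all minimizers of $F_0$ on $\mathcal{M}$ are within $O(\sigma)$ of $x^0$.
Write $\mathcal{M}$ locally as a graph over its tangent space, with coordinate $\sigma v$.
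As $\sigma\to0$, the function $F_0/\sigma$ converges to $\sum_{s,s'}\|v-s\xi-s'\xi'\|_0$, uniformly on bounded sets and in $C^2$ near zero.
The limit is even and convex, and its Hessian at zero is positive definite because the four vectors $s\xi+s'\xi'$ are not collinear.
For small $\sigma$, therefore, $F_0$ has a unique minimizer $x^*$ on $\mathcal{M}$, its Hessian there is positive definite, and $x^*\neq N(c^b)$ for all $b$.
The relabeling $j\mapsto-j$ preserves $\mathcal{M}$ and the norm, and it exchanges $X(c^{(s,s')})$ with $X(c^{(-s,s')})$.
It therefore fixes $x^*$, so the weights
\begin{align*}
w_b^0\propto\frac1{\|x^*-N(c^b)\|_0\,\|X(c^b)\|_0}
\end{align*}
do not depend on $s$.

We now restore the light sites.
Use the norm $\|\cdot\|_F/n$ and scale the input matrices to have norm one.
The entries of $\hat x$ are then bounded.
For the two-step version, this holds because $\hat x$ is an average of the inputs.
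For the exact version, $\hat x$ is the normalized matrix $X(z)$ of the stress minimizer in Proposition~\ref{prop:reduce}.
The rows of $z=\Gamma(z)$ are bounded, and the proof of that proposition shows that the norm of $X(z)$ is at least the largest weight, which is at least $1/4$.

Because the light sites have total mass $O(\alpha)$, the squared distance from a bounded matrix with anchor block $x$ to input $b$ is $\|x-N(c^b)\|_0^2+O(\alpha)$.
The anchor block of $\hat x$ is within $O(\alpha)$ of $\mathcal{M}$, and there is a bounded feasible matrix with anchor block $x^*+O(\alpha)$.
By uniqueness of $x^*$, the anchor block of $\hat x$ tends to $x^*$ as $\alpha\to0$, uniformly in $h$ and $\tau$.

For the two-step version, fix the remaining entries of $\hat x$.
For the exact version, move and scale $\hat y$ so that its anchors lie in $\mathcal{L}$ with $\|X(c)\|_0=1$, fix the positions of the light sites, and normalize the whole configuration as the anchors vary.
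In both cases, the objective function becomes a function on a fixed neighborhood of $x^*$ in $\mathcal{M}$ whose closure avoids the points $N(c^b)$.
It differs from $F_0$ by a function with Lipschitz constant $O(\alpha)$.
By (P), the anchor block of $\hat x$ is $x^*+O(\alpha)$.
Hence, the distance from $\hat x$ to input $b$ is $\|x^*-N(c^b)\|_0+O(\alpha)$.
The claim follows from Proposition~\ref{prop:reduce} after absorbing the normalizing factors of the inputs into the weights.
\end{proof}

Below, $\delta$ is the matrix in Lemma~\ref{lem:weights}, and $z$ is the corresponding stress minimizer.
Let $c$, $u_\pm$, and $t$ be the positions of the anchors, $S_\pm$, and $T$ in $z$.
The stress divided by $2n^2$ is
\begin{align*}
E(c,u_+,u_-,t):=\sum_{\{i,j\}}\pi_i\pi_j(\delta_{ij}-|z_i-z_j|)^2,
\end{align*}
where the sum is over pairs of sites.
For each row of Table~\ref{tab:parameters}, we prove that
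\begin{align}
\label{eq:goal}
\min_b\gap_S(y^b)\geq\frac1C,\qquad
\Big|t-\frac{u_++u_-}2\Big|<\frac{|u_+-u_-|}{10}.
\end{align}

\subsection{Dimension One}

Let $h=1/2$, $\tau=M\alpha$, and $\bar y:=\sum_bw_by^b$.
The first part of \eqref{eq:goal} is clear.
The order of an anchor and any other site is the same in all four inputs.
Thus, $\delta_{ij}=|\bar y_i-\bar y_j|$ unless both sites are light, and $E=O(\alpha^2)$ at $\bar y$ and hence at $z$.
Every distance involving an anchor therefore differs by $O(\sqrt\alpha)$ between $z$ and $\bar y$.
After a reflection, the corresponding differences have the same signs.
The equation $z=\Gamma(z)$ now gives $z_i=\sum_j\pi_j(\bar y_i-\bar y_j)+O(\alpha)$.
Since $\sum_{s,s'}w_{(s,s')}s=O(\alpha)$, we obtain $u_\pm-t=\pm M\alpha+O(\alpha)$.
This proves \eqref{eq:goal} for large $M$.

\subsection{Dimensions Two and Higher}

Throughout this subsection, $\tau\leq\alpha$.
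Let $\delta^0$ be $\sum_bw_b^0X(y^b)$ evaluated at $\tau=0$, so that $\delta=\delta^0+O(\alpha)$.

\paragraph{Positions of the anchors.}
Let $\Psi(c):=\sum_{\{i,j\}}\pi_i^0\pi_j^0(\delta^0_{ij}-|c_i-c_j|)^2$, summed over pairs of anchors.
In the limit $\sigma=0$, this function vanishes at $c^0$ and has a positive definite Hessian on $\mathcal{L}$ there.
Fix a closed ball $U\subset\mathcal{L}$ about $c^0$, of radius at most $1/10$, on which $\Psi$ is uniformly strongly convex for all small $\sigma$.
Its minimizer $\bar c$ on $U$ does not depend on $h$ and tends to $c^0$ as $\sigma\to0$.

Let $\iota_l$ reflect the $l$th coordinate and exchange the anchors $\pm l$.
Each $\iota_l$ preserves $U$ and $\Psi$; for $l=2$, this uses the independence of $w^0$ from $s$.
Hence, $\bar c_{\pm l}=\pm a_le_l$ with $a_l\in[0.9,1.1]$.

Placing the anchors at $c^0$ and the light sites at zero shows that $\min E=O(\sigma^2)+O(\alpha)$.
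After a rigid motion of $z$, we may thus assume that $c\in U$.
By Lemma~\ref{lem:optimal}, the diameter of $z$ is at most $2\max_{i,j}\delta_{ij}\leq8$, so all sites lie in the ball $\mathcal{B}:=\{u:|u|\leq10\}$.
With the light sites fixed, $E-\Psi$ has Lipschitz constant $O(\alpha)$ on $U$.
Therefore, (P) gives $c=\bar c+O(\alpha)$.

\paragraph{Potentials of the light sites.}
We define, with sums over the anchors,
\begin{align*}
V(u):=\sum_j\pi_j^0(\delta^0_{S_+j}-|u-\bar c_j|)^2,\qquad
V_T(u):=\sum_j\pi_j^0(\delta^0_{Tj}-|u-\bar c_j|)^2.
\end{align*}
Both functions are even in each coordinate.
The number $\rho_l:=\delta^0_{S_+l}=\delta^0_{S_+,-l}$ equals $\sqrt{1+h^2}$ for $l\neq2$, and $\rho_2=\max(h,1)+O(\sigma)$.
We set
\begin{align*}
P_l&:=\frac{2\pi_l^0\rho_l}{a_l},\qquad \lambda:=1-\sum_{l\geq2}P_l,\qquad
A_l(u):=\frac{|u-a_le_l|+|u+a_le_l|}2-a_l,\\
G_l(u)&:=|u|^2-2a_lA_l(u)=A_l(u)^2+\frac{a_l^2\langle u,e_l\rangle^2}{(A_l(u)+a_l)^2}.
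\end{align*}
The last identity holds because half the difference of the two distances in $A_l$ has absolute value $a_l|\langle u,e_l\rangle|/(A_l+a_l)$.
Expanding the squares gives
\begin{align}
\label{eq:V}
V(u)-V(0)=\lambda|u|^2+\sum_{l\geq2}P_lG_l(u)-2P_1a_1A_1(u).
\end{align}

Write $u=(x,u')$, where $x$ is the first coordinate, and let $G:=\sum_{l\geq2}G_l$.
On $\mathcal{B}$, we have $G(u)\geq|u'|^2/C$, and $G$ vanishes only at zero.
Moreover, $A_1(u)\leq C|u'|^2$ for $|u|\leq1/2$.
By compactness, $A_1\leq CG$ on $\mathcal{B}$.
The constants in these three bounds depend only on $p$.
Since $P_1\leq3\kappa$ and $P_l\geq1/(4p)$ for $l\geq2$, we can fix $\kappa$ so small that
\begin{align}
\label{eq:growth}
V(u)-V(0)\geq\lambda|u|^2+G(u)/C\qquad\text{on }\mathcal{B}.
\end{align}
As $\sigma\to0$, the even function $V_T$ converges to $\sum_{l\geq1}2\pi_l^0G_l$ with all $a_l=1$, uniformly on $\mathcal{B}$ and in $C^2$ near zero.
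This limit is bounded below by a positive multiple of $|u|^2$ on $\mathcal{B}$.
Hence, for small $\sigma$, we have $V_T(u)-V_T(0)\geq|u|^2/C$ on $\mathcal{B}$.

\paragraph{Choice of the height.}
The number $\lambda$ is continuous in $h\in[0,2]$ and converges uniformly, as $\sigma\to0$, to
\begin{align*}
1-\frac{1-\kappa}{p-1}\Big\{\max(h,1)+(p-2)\sqrt{1+h^2}\Big\}.
\end{align*}
For small $\kappa$, this limit is positive at $h=0$, negative at $h=2$, and nonzero at $h=1$.
For small $\sigma$ and large $k$, we can therefore choose $h$ so that $\lambda=\sqrt\alpha$ or $\lambda=M\alpha$, as required.
The distance from this $h$ to $\{0,1\}$ is bounded below in terms of $p$ and $\kappa$ alone.
For small $\sigma$, this proves the first part of \eqref{eq:goal}.

\paragraph{Localization and symmetry.}
As a function of $t$ alone, $E/\beta-V_T$ has Lipschitz constant $O(\alpha)$ on $\mathcal{B}$.
The same holds for $2E/\alpha-V$ as a function of $u_+$ or $u_-$ alone.
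Comparing each position with zero gives
\begin{align}
\label{eq:local}
t=O(\alpha),\qquad \lambda|u_\pm|^2+G(u_\pm)/C\leq C\alpha|u_\pm|.
\end{align}
In particular, $u_\pm\to0$ as $k\to\infty$.
Let $r\in[\alpha,1/10]$ be any number with $|u_+|,|u_-|\leq r$.

Let $R$ reflect the first coordinate.
Every input is invariant under $R$ combined with the exchange of the anchors $\pm1$ and of the sites $S_\pm$.
Whatever the weights, we thus have the identity $E(c,u_+,u_-,t)=E(\iota_1c,Ru_-,Ru_+,Rt)$.
Hence, $c$ and $\iota_1c$ minimize $E(\cdot,u_+,u_-,t)$ and $E(\cdot,Ru_-,Ru_+,Rt)$ on $U$, respectively.
Both functions are within $O(\alpha)$ of $\Psi$ in $C^2(U)$, so they are uniformly strongly convex.
Their difference has Lipschitz constant $O(\alpha r)$, because sites of mass $O(\alpha)$ have moved by $O(r)$ while staying away from the anchors.
By (P), the symmetric configuration $\tilde c:=(c+\iota_1c)/2$ satisfies
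\begin{align}
\label{eq:symmetry}
c=\tilde c+O(\alpha r).
\end{align}

\paragraph{Expansion in the first coordinate.}
Let
\begin{align*}
\eta:=\frac{\sqrt{h^2+(1+\tau)^2}-\sqrt{h^2+(1-\tau)^2}}2\in[\tau/3,\tau].
\end{align*}
Move one of the sites $S_\pm$ to $u=(x,u_\pm')$ with $|x|\leq2r$, and fix all other sites.
We claim that
\begin{align}
\label{eq:expand}
\frac{2E}\alpha=V(u)-2\beta h|u-t|\mp4\pi_1\eta x+g_\pm(x),
\end{align}
where $g_\pm$ has Lipschitz constant $O(\alpha r)$.
For $S_+$, the left-hand side is, up to a constant,
\begin{align*}
\sum_j\pi_j(\delta_{S_+j}-|u-c_j|)^2+\beta\big(\sqrt{h^2+\tau^2}-|u-t|\big)^2+\frac\alpha2(2\tau-|u-u_-|)^2.
\end{align*}
The last two terms equal $-2\beta h|u-t|$ up to an error with Lipschitz constant $O(\alpha r)$.
In the first term, replacing $c$ by $\tilde c$ causes an error of the same kind, by \eqref{eq:symmetry}.
Next, $\delta_{S_+,1}$ and $\delta_{S_+,-1}$ differ from their mean by $-\eta$ and $\eta$.
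Up to a constant, these differences contribute $2\pi_1\eta(|u-\tilde c_1|-|u-\tilde c_{-1}|)$, whose derivative in $x$ is $-4\pi_1\eta+O(\alpha r)$.
What remains is even in $x$ and within $O(\alpha)$ of $V$ in $C^2$, so its derivative is $\partial_xV+O(\alpha r)$.
This proves \eqref{eq:expand} for $S_+$, and the argument for $S_-$ is symmetric.

Furthermore, \eqref{eq:V} gives $\partial_x^2V(0)=2\lambda$.
Since $V$ is smooth near zero and even in each coordinate,
\begin{align}
\label{eq:slope}
\partial_xV(u)=2\lambda x+O(r^3).
\end{align}
We write $x_\pm$ for the first coordinate of $u_\pm$.

\paragraph{Clusters of equal size.}
Let $\beta=\alpha$, $\lambda=\sqrt\alpha$, and $\tau=M\alpha^{3/2}$.
By \eqref{eq:local}, $u_\pm=O(\sqrt\alpha)$ and $u'_\pm=O(\alpha^{3/4})$.
We may thus take $r=C\sqrt\alpha$ with $C\geq2$.
Using $t=O(\alpha)$ and \eqref{eq:slope} in \eqref{eq:expand}, we obtain
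\begin{align}
\label{eq:wells}
\frac{2E}\alpha=\text{constant}+\sqrt\alpha\,x^2-2\alpha h\sqrt{x^2+|u'_\pm|^2}\mp4\pi_1\eta x+O(\alpha^2).
\end{align}
For fixed $M$ and $x=\sqrt\alpha\,\zeta$, the nonconstant part is $\alpha^{3/2}\{\zeta^2-2h|\zeta|+o(1)\}$, uniformly in $\zeta$.
Since $x_\pm$ is a minimizer, $|x_\pm|=(h+o(1))\sqrt\alpha$.

Suppose that $x_+<0$.
By \eqref{eq:wells}, replacing $x_+$ by $-x_+$ decreases $2E/\alpha$ by at least
\begin{align*}
8\pi_1\eta|x_+|-C\alpha^2\geq(M/C-C)\alpha^2.
\end{align*}
This is positive for large $M$, contradicting optimality.
Hence, $x_+>0$, and similarly $x_-<0$.
We conclude that $u_\pm=\pm h\sqrt\alpha\,e_1+o(\sqrt\alpha)$ and $t=O(\alpha)$, which proves \eqref{eq:goal}.

\paragraph{A single cluster.}
Let $\beta=\alpha^2$, $\lambda=M\alpha$, $\tau=M^2\alpha^2$, and $r:=\max(|u_+|,|u_-|,\alpha)$.
The function $2E/\alpha-V$ changes by $O(\alpha|u'_\pm|)$ from $0$ to $(0,u'_\pm)$.
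By \eqref{eq:expand} and $\beta\leq\alpha r$, it changes by $O(\alpha r^2+\tau r)$ from there to $u_\pm$.
For large $k$, we have $M^2r\leq1$ and hence $\tau r\leq\alpha^2$.
Comparison with zero and \eqref{eq:growth} therefore give
\begin{align*}
M\alpha|u_\pm|^2+|u'_\pm|^2/C\leq C(\alpha|u'_\pm|+\alpha r^2+\alpha^2).
\end{align*}
For large $M$, this implies first $r^2=O(\alpha)$ and then $u'_\pm=O(\alpha)$.

The point $x_\pm$ is an interior minimizer of \eqref{eq:expand}.
By \eqref{eq:slope} and $r^3=O(\alpha r)$, it follows that $|2M\alpha x_\pm\mp4\pi_1\eta|\leq C\alpha r$.
Let $x_0:=2\pi_1\eta/(M\alpha)$, which lies between $M\alpha/C$ and $CM\alpha$.
Then $|x_\pm\mp x_0|\leq Cr/M$, so $r\leq x_0+Cr/M+C\alpha$ and hence $r\leq CM\alpha$.
We conclude that $u_\pm=\pm x_0e_1+O(\alpha)$ and $t=O(\alpha)$, which proves \eqref{eq:goal} for large $M$.

\subsection{Completion of the Proofs}

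\begin{proof}[Proofs of Theorem~\ref{thm:single}(ii), Theorem~\ref{thm:sharp}, and Remark~\ref{rem:sample}]
In every input, $S$ has diameter $2\tau$.
By \eqref{eq:goal}, we have $\sep_S(y^b)\geq1/(2C\tau)$ and $\sep_S(\hat y)<3/5$ for every MCE.
The last row of Table~\ref{tab:parameters} thus proves Theorem~\ref{thm:single}(ii).

For Theorem~\ref{thm:sharp}, fix $k$ and divide the anchors into clusters of two points.
Translate these clusters by small vectors so that no two of them coincide in any input.
Every cluster other than $S$ then has diameter zero and a positive gap, so $\sep(y^b)=\sep_S(y^b)$, which has the required order.

The objective functions defining MCE are jointly continuous in the candidate, the inputs, and the relative frequencies of the inputs, and their minimizers stay in compact sets.
Hence, as a perturbation of the inputs or frequencies tends to zero, every limit of MCEs is an MCE of the unperturbed problem.
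Since \eqref{eq:mid} is a strict inequality and holds for all unperturbed MCEs, it holds for all MCEs when the translations are small enough.
This proves Theorem~\ref{thm:sharp}.
Applying the same argument to the frequencies, together with the law of large numbers, proves Remark~\ref{rem:sample}.
\end{proof}

\end{document}
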